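# Exact semidefinite programs with the smallest blocks for quadratic programs over orthogonal matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** Povh proved that, for symmetric $A$ and $B$, the minimum of $\mathrm{trace}(X^TAXB)$ over $n\times k$ matrices with orthonormal columns is the value of a semidefinite program of order $kn$. We determine how small the semidefinite blocks can be when $B$ is fixed and one feasible set has to serve for all $A$. Pad $B$ with zeros to order $n$, assume that the result is not a multiple of the identity, and let $\mu$ be the largest multiplicity of its eigenvalues. Then blocks of order $\mu+1$ suffice, and no finite number of smaller blocks does. In particular, for simple spectrum the problem is a second-order cone program. The construction is explicit, but the number of blocks can be exponential. We also show that an exact relaxation serving for all $B$ needs a block of order larger than $kn-k(k+1)/2$ when $n\ge2$, and we find the least block order for every spectral polytope.

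**Keywords** Quadratic programming · Semidefinite programming · Second-order cone programming · Eigenvalue bound · Semidefinite extension degree

**Mathematics Subject Classification** 90C20 · 90C22 · 90C26

## 1 Introduction

Eigenvalue bounds for the Quadratic assignment problem (QAP) and the Graph partitioning problem (GPP) rest on the non-convex problem

$$OPT(A,B)=\min\{\langle X,AXB\rangle:\ X\in\mathbb R^{n\times k},\ X^TX=I_k\},\tag{1}$$

where $A$ and $B$ are symmetric and $k\le n$. A single instance is solved by sorting eigenvalues. Convex formulations in which $A$ enters linearly are nevertheless useful, since they allow us to optimize over $A$ and to add constraints.

Anstreicher and Wolkowicz [2] gave such a formulation for $k=n$. Povh [14, Theorem 2] proved for all $k\le n$ that

$$OPT(A,B)=\max\{\mathrm{trace}(S)-\mathrm{trace}(T):\ T\succeq0,\ S\otimes I_n-I_k\otimes T\preceq B\otimes A\}.\tag{2}$$

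There is little room to enlarge the class of objectives: Chen and Xia [6] showed that adding a linear term of rank one makes (1) NP-hard. Here we improve (2) in another respect, the order of its matrix inequalities.

For fixed $B$, formulations with blocks of order $n$ follow from the work of Alizadeh [1] and of Ben-Tal and Nemirovski [4] on sums of eigenvalues. They describe the convex hull of the matrices $XBX^T$, called a Schur–Horn orbitope in [16]. Sanyal and Saunderson [15] extended them to spectral polyhedra, again with blocks of order $n$. To our knowledge this is the smallest block order in the literature on (1).

Averkov [3] named the least possible block order the *semidefinite extension degree*. He proved that it equals $n$ for the positive semidefinite cone of order $n$, extending a result of Fawzi [8] for $n=3$. Scheiderer [17, 18] proved that order two suffices for closed convex semialgebraic sets in the plane and for smooth hyperbolicity cones. Schur–Horn orbitopes are in general neither smooth nor strictly convex.

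We obtain the following results.

- In Sect. 2 we construct an exact formulation of (1), for fixed $B$ and all $A$, with blocks of order at most $\mu+1$. Here $\mu$ is the largest eigenvalue multiplicity of $B\oplus0_{n-k}$, which is assumed not to be a multiple of $I$. If $B$ has distinct non-zero eigenvalues, the order is $\max\{2,n-k+1\}$.
- In Sect. 3 we apply this to eigenvalue bounds. Every weighted sum of all $n$ ordered eigenvalues with strictly decreasing weights is second-order cone representable.
- In Sect. 4 we prove that $\mu+1$ is optimal for each such $B$. We also prove that relaxations which are exact for all $B$ need a block of order $\Omega(kn)$.
- In Sect. 5 we determine the semidefinite extension degree of every spectral polytope.

These results concern the order of the blocks, not the total size of the program. The number of blocks is polynomial in $n$ for a fixed non-singular $B$ and can be exponential otherwise. Example 1 shows that superpolynomial growth cannot always be avoided.

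### 1.1 Notation

We write $\mathcal S_n$ for the real symmetric matrices of order $n$, with $\langle X,Y\rangle=\mathrm{trace}(X^TY)$ and spectral norm $\|\cdot\|$. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$. All projections are orthogonal. The feasible set of (1) is $\mathcal O_{n,k}$.

For $J\subseteq\{1,\dots,n\}$ we regard $\mathbb R^J$ as a coordinate subspace of $\mathbb R^n$. The projection of $y$ onto it is $y_J$, and $P[J]$ is the principal submatrix of $P$ indexed by $J$.

For a non-increasing $b\in\mathbb R^n$, let $\mathcal M_b$ be the set of matrices in $\mathcal S_n$ with spectrum $b$. If $b$ is the spectrum of $B\oplus0_{n-k}$, then $\mathcal M_b=\{XBX^T:X\in\mathcal O_{n,k}\}$, and we put $K_B=\mathrm{conv}\,\mathcal M_b$.

An *$m$-lift* of a set $K$ is a representation of $K$ as an affine image of a set

$$\mathcal F=\{z\in\mathcal L:\ M_1(z)\succeq0,\dots,M_r(z)\succeq0\}.\tag{3}$$

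Here $\mathcal L$ is a finite-dimensional affine space, and the *blocks* $M_s$ are affine symmetric matrix functions of order at most $m$. A 2-lift is a second-order cone representation.

A program $\min\{\langle A,Y(z)\rangle:z\in\mathcal F\}$, with $Y$ affine, is an *exact formulation* for $B$ if its minimum is attained and equals $OPT(A,B)$ for every $A\in\mathcal S_n$. This is equivalent to $Y(\mathcal F)=K_B$. Indeed, exactness gives $Y(\mathcal F)\subseteq K_B$ by separation. It also gives $\mathcal M_b\subseteq Y(\mathcal F)$, because each $Y_0\in\mathcal M_b$ is the unique minimizer over $K_B$ for $A=-Y_0$. The converse is clear.

## 2 Exact formulations with small blocks

### 2.1 A substitute for the semidefinite cone

The usual formulations use the semidefinite cone only to certify inequalities $\langle P,Q\rangle\ge0$. We show that small blocks can do this when both $P$ and $Q$ have many eigenvalues of comparable size. Splitting a matrix into pieces supported on fixed subspaces is familiar from factor width [5]. Our pieces may be large, but we test them only on small subspaces.

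Fix an integer $N>\sqrt n$ and put $\theta=n/N^2$. For non-empty $J$, let $\Gamma_J$ be the set of non-zero integer vectors in $\mathbb R^J$ with entries in $[-N,N]$. Call $y\in\mathbb R^n$ *$J$-regular* if $y_J$ is a real multiple, possibly zero, of a vector in $\Gamma_J$.

Part (b) of the next lemma is a quantitative form of a lemma of Motzkin and Wasow [13]. Part (c) is the maximal volume argument, see [9].

**Lemma 1**

(a) *If $Z\in\mathcal S_n$ and $y^TZy\ge0$ for all $J$-regular $y$, then $Z\succeq-\theta\|Z\|I$.*

(b) *Every symmetric matrix $M$ on $\mathbb R^J$ with $n\theta I\preceq M\preceq I$ is a non-negative combination of the matrices $uu^T$, $u\in\Gamma_J$.*

(c) *If $P\succeq0$ has order at most $n$ and $\lambda_p(P)\ge t>0$, then $P[J]\succeq tn^{-2}I$ for some $J$ with $|J|=p$.*

*Proof* (a) Let $y$ be a unit eigenvector with eigenvalue $-\lambda<0$. Round its entries in $J$ to the nearest multiples of $1/N$. The result $\tilde y$ is $J$-regular, and $\|\tilde y-y\|\le\sqrt\theta/2$. Hence $\tilde y=cy+e$ with $c\ge1/2$, $e\perp y$ and $\|e\|^2\le\theta/4$. This gives $0\le\tilde y^TZ\tilde y\le-\lambda/4+\theta\|Z\|/4$.

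(b) By Farkas' lemma it suffices to prove $\langle Z,M\rangle\ge0$ for every symmetric $Z$ on $\mathbb R^J$ with $\|Z\|=1$ and $u^TZu\ge0$ on $\Gamma_J$. By (a), all eigenvalues of $Z$ are at least $-\theta>-1$, so the largest one is 1. Expanding in eigenvectors of $Z$ gives $\langle Z,M\rangle\ge n\theta-n\theta=0$.

(c) We have $P\succeq tUU^T$, where $U$ has $p$ orthonormal columns. Let $U_J$ be a $p\times p$ row submatrix with the largest absolute determinant. By Cramer's rule the entries of $UU_J^{-1}$ lie in $[-1,1]$. Thus $\|U_J^{-1}\|=\|UU_J^{-1}\|\le n$ and $P[J]\succeq tU_JU_J^T\succeq tn^{-2}I$. □

We also need the following use of the Schur complement. If $P\succeq0$ and $P[J]=\sum_{u\in\Gamma_J}c_uuu^T\succ0$ with $c_u\ge0$, then

$$P=\sum_{u\in\Gamma_J}c_ux_ux_u^T+P_0,\qquad x_u=P(:,J)\,P[J]^{-1}u.\tag{4}$$

Here $(x_u)_J=u$, and $P_0\succeq0$ vanishes in the rows and columns indexed by $J$. In particular, $P$ is a sum of matrices $yy^T$ with $J$-regular $y$.

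For $0<\delta\le1$ define

$$\mathcal P_p(\delta)=\{P\in\mathcal S_n:\ P\succeq0,\ \lambda_p(P)\ge\delta\lambda_1(P)\}.$$

This set contains every projection of rank at least $p$. For $p=1$ it is the whole semidefinite cone.

**Lemma 2** *Let $p,q\ge1$, $p+q\le n$ and $0<\delta\le1$. There is a convex cone $\mathcal C(p,q,\delta)\subseteq\mathcal S_n$ such that*

(i) *it has an $(n-p-q+2)$-lift with at most $2(41n^6\delta^{-3/2})^{p+q}$ blocks;*

(ii) *it contains $\mathcal P_p(\delta)$;*

(iii) *$\langle P,Q\rangle\ge0$ for all $P\in\mathcal C(p,q,\delta)$ and $Q\in\mathcal P_q(\delta)$.*

*Proof* Put

$$N=\lceil20n^5\delta^{-3/2}\rceil,\qquad\varepsilon=\frac{\delta}{2n^3},\qquad\eta=\frac{\delta\varepsilon^2}{100}.$$

Then $\theta\le\eta/n^3$. For each $J$ with $|J|=p$ and each $u\in\Gamma_J$, introduce a variable $Z_{J,u}\in\mathcal S_n$ whose range lies in $\mathbb Ru\oplus\mathbb R^{J^c}$. This is a linear condition. Write $Z_J=\sum_uZ_{J,u}$ and require

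$$Z_{J,u}\text{ is positive semidefinite on }\mathbb Ru\oplus\mathbb Rv\oplus\mathbb R^{(J\cup L)^c}\quad(L\subseteq J^c,\ |L|=q,\ v\in\Gamma_L),\tag{5}$$

$$(Z_{J,e_i})_{ii}\ge\varepsilon\,\mathrm{trace}(Z_J)\quad(i\in J).\tag{6}$$

Let $\mathcal C(p,q,\delta)$ be the set of all resulting sums $\sum_JZ_J$.

(i) Each condition (5) is a block of order $n-p-q+2$, and each condition (6) is a block of order one. There are at most $(n(2N+1))^{p+q}$ conditions of either type, and $n(2N+1)\le41n^6\delta^{-3/2}$.

(ii) Let $P\in\mathcal P_p(\delta)$ be non-zero, scaled so that $\lambda_1(P)=1$. Lemma 1(c) gives $J$ with $P[J]\succeq2n\varepsilon I$. Since $\theta\le\varepsilon$, Lemma 1(b) applies to $P[J]-n\varepsilon I$. Therefore $P[J]=\sum_uc_uuu^T$ with $c_u\ge0$ and

$$c_{e_i}\ge n\varepsilon\ge\varepsilon\,\mathrm{trace}(P)\quad(i\in J).$$

Using (4), set $Z_{J,u}=c_ux_ux_u^T$ and add $P_0$ to one of these matrices. Set the variables of all other index sets to zero. The range conditions, (5) and (6) hold, and the variables sum to $P$.

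(iii) Fix feasible variables, a set $J$, and $Q\in\mathcal P_q(\delta)$ with $\lambda_1(Q)=1$. It suffices to show $\langle Z_J,Q\rangle\ge0$.

Let $L\subseteq J^c$ have $q$ elements. The projection of an $L$-regular vector onto $\mathbb Ru\oplus\mathbb R^{J^c}$ lies in one of the subspaces in (5). Hence

$$y^TZ_{J,u}\,y\ge0\quad\text{for all $L$-regular }y.\tag{7}$$

By Lemma 1(a), $Z_{J,u}\succeq-\theta\|Z_{J,u}\|I$. As $n\theta\le1/2$, this implies $\mathrm{trace}(Z_{J,u})\ge\|Z_{J,u}\|/2$. So either $Z_J=0$, or we may scale to $\mathrm{trace}(Z_J)=1$. After scaling,

$$\|Z_J\|\le2,\qquad Z_J\succeq-2\theta I,\qquad Z_J[J]\succeq\varepsilon I.\tag{8}$$

The first two bounds follow by summing over $u$. For the third, each $Z_{J,u}[J]$ is a multiple of $uu^T$ by the range condition. The multiple is non-negative by (5), and it is at least $\varepsilon$ for $u=e_i$ by (6).

*Case 1: $\lambda_q(Q[J^c])\ge\eta$.* Lemma 1(c) gives $L\subseteq J^c$ with $|L|=q$ and $n\theta I\preceq Q[L]\preceq I$. By Lemma 1(b) and (4), $Q$ is a sum of matrices $yy^T$ with $L$-regular $y$. The claim follows from (7).

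*Case 2: $\lambda_q(Q[J^c])<\eta$.* We have $Q\succeq\delta UU^T$, where $U$ has $q$ orthonormal columns. The rows of $U$ indexed by $J^c$ form a matrix whose $q$th singular value is less than $\sqrt{\eta/\delta}=\varepsilon/10$. So the range of $U$ contains a unit vector $y$ with $\|y-y_J\|<\varepsilon/10$. By (8),

$$y^TZ_Jy=y_J^TZ_Jy_J+(y-y_J)^TZ_J(y+y_J)\ge0.9\,\varepsilon-0.4\,\varepsilon=\varepsilon/2.$$

The matrix $Q-\delta yy^T$ is positive semidefinite and has trace at most $n$. Using (8) again, we get $\langle Z_J,Q\rangle\ge\delta\varepsilon/2-2n\theta\ge0$. □

### 2.2 Representation theorem

**Theorem 3** *Let $B\in\mathcal S_k$ and let $b_1\ge\dots\ge b_n$ be the eigenvalues of $B\oplus0_{n-k}$. Assume $b_1>b_n$, and let $\mu$ be the largest multiplicity among these eigenvalues.*

(a) *Let $\mu+1\le m\le n$. Choose $\delta>0$ such that*

$$b_i-b_{i+m-1}\ge\delta(b_1-b_n),\qquad1\le i\le n-m+1,\tag{9}$$

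*which is possible because $m>\mu$. Then there is an exact formulation for $B$ with at most $4n(120n^6\delta^{-3/2})^{n-m+2}$ blocks, each of order at most $m$.*

(b) *Every exact formulation for $B$ has a block of order at least $\mu+1$.*

Part (b) is proved in Sect. 4.

*Proof of (a)* Note that $\delta\le1$. For $1\le j\le n-1$ put

$$\tau_j=\frac{b_j+b_{j+1}}2,\qquad p_j=\max\{1,j-m+2\},\qquad q_j=n-m+2-p_j.$$

Then $1\le q_j\le n-j$ and $p_j+q_j\le n$. By Lemma 2 the cone $\mathcal C_j=\mathcal C(p_j,q_j,\delta/2)$ has an $m$-lift. Its elements have non-negative scalar product with every projection of rank $n-j$. Consider

$$\begin{aligned}\min\ &\langle A,Y\rangle\\ &\mathrm{trace}(Y)=\mathrm{trace}(B),\\ &Y-\tau_jI=P_j-P_j',\quad\mathrm{trace}(P_j)=\sum_{i\le j}(b_i-\tau_j),\\ &P_j\in\mathcal C_j,\quad P_j'\in\mathcal C_{n-j},\qquad1\le j\le n-1.\end{aligned}\tag{10}$$

The bound on the number of blocks follows from Lemma 2(i), since $41\cdot2^{3/2}<120$.

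We first show that every $Y\in\mathcal M_b$ is feasible. Let $P_j$ and $P_j'$ be the positive and negative parts of $Y-\tau_jI$. The equations in (10) hold. If $p_j=1$, then $P_j\in\mathcal C_j$ because $P_j\succeq0$. Otherwise $p=p_j$ satisfies $p\le j$ and $p+m-1=j+1$, so (9) gives

$$\lambda_p(P_j)=b_p-\tau_j\ge\frac{b_p-b_{j+1}}2\ge\frac\delta2(b_1-b_n)\ge\frac\delta2\lambda_1(P_j).$$

Thus $P_j\in\mathcal C_j$ by Lemma 2(ii). The spectrum of $-Y$ also satisfies (9), and the same argument for $-Y$ and the index $n-j$ gives $P_j'\in\mathcal C_{n-j}$.

Conversely, let $Y$ be feasible and let $\Pi$ be a projection of rank $j$. Then

$$\langle\Pi,Y\rangle=j\tau_j+\mathrm{trace}(P_j)-\langle I-\Pi,P_j\rangle-\langle\Pi,P_j'\rangle\le b_1+\dots+b_j.\tag{11}$$

Let $A$ have eigenvalues $\alpha_1\le\dots\le\alpha_n$ with orthonormal eigenvectors $w_i$, and put $\Pi_j=\sum_{i\le j}w_iw_i^T$. Since $A=\alpha_nI-\sum_{j<n}(\alpha_{j+1}-\alpha_j)\Pi_j$, inequality (11) and the trace equation yield

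$$\langle A,Y\rangle\ge\sum_i\alpha_ib_i.$$

Equality holds for $Y=\sum_ib_iw_iw_i^T\in\mathcal M_b$. The minimum of (10) is therefore attained on $\mathcal M_b$ and equals $OPT(A,B)$. □

*Remark 1* The cones in (10) depend only on $n$, $m$ and $\delta$, and $b$ enters the equations linearly. So the same program serves for all non-increasing $b$ satisfying (9), and $b$ may even be a variable subject to these linear conditions.

*Remark 2* Let $B$ be a fixed non-singular matrix and let $n\ge2k$. Then $\mu=n-k$, and $\delta$ can be chosen independently of $n$. The optimal order $n-k+1$ is reached with $n^{O(k)}$ blocks.

## 3 Consequences for eigenvalue bounds

Program (10) has $A$ in the objective, whereas (2) has it in the constraints. To pass to the second form we use the duality argument behind the factorization theorem of Gouveia, Parrilo and Thomas [10].

**Lemma 4** *An affine function $\ell$ is non-negative on a non-empty set $\mathcal F$ of the form (3) if and only if there are $c\ge0$ and $Q_s\succeq0$ with*

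$$\ell(z)=c+\sum_s\langle M_s(z),Q_s\rangle\quad\text{for all }z\in\mathcal F.\tag{12}$$

*Proof* Sufficiency is clear. Let $z_0$ be in the relative interior of $\mathcal F$, and let $R_s$ be the range of $M_s(z_0)$. For $z\in\mathcal F$ and small $t>0$ we have $z_0+t(z_0-z)\in\mathcal F$, so $tM_s(z)\preceq(1+t)M_s(z_0)$. Hence the range of $M_s(z)$ lies in $R_s$, on $\mathcal F$ and therefore on its affine hull. Replace $\mathcal L$ by this hull and restrict each $M_s$ to $R_s$. This describes the same set, and $z_0$ is strictly feasible. Strong semidefinite duality gives (12). □

**Corollary 5** *Let $b$ be non-increasing and non-constant, with largest multiplicity $\mu$. The epigraph of $A\mapsto\sum_{i=1}^nb_i\lambda_i(A)$ has a $(\mu+1)$-lift. If $b_1>\dots>b_n$, it is second-order cone representable.*

*Proof* Take $B=\mathrm{Diag}(b)$ and $m=\mu+1$. The pair $(A,t)$ is in the epigraph exactly when $t-\langle A,Y\rangle$ is non-negative on the feasible set of (10). For this function, (12) amounts to finitely many linear equations in $A$, $t$, $c$ and the $Q_s$. □

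Since $OPT(A,B)=-\sum_ib_i\lambda_i(-A)$, the corollary gives a counterpart of (2) with blocks of order at most $\mu+1$. It also shows that $\sum_{i<j}(\lambda_i(A)-\lambda_j(A))$ is second-order cone representable for all $n$, although $\lambda_1(A)$ is not for $n\ge3$ [8].

### 3.1 Assignment and partitioning problems

The Hoffman–Wielandt bound [11] for the QAP is (1) with $k=n$. If $B$ has simple spectrum, this bound and the constraint $Y\in K_B$ can be expressed with second-order cones alone.

For the GPP, let $L_G$ be the Laplacian of the graph and $M$ the diagonal matrix of the $k$ part sizes. The Donath–Hoffman bound [7] is the maximum of $\frac12OPT(L_G+D,M)$ over diagonal $D$ with zero trace. Since $K_M$ is compact and convex, the minimax theorem rewrites it as

$$\min\{\tfrac12\langle L_G,Y\rangle:\ Y\in K_M,\ Y_{ii}=1\text{ for all }i\}.$$

If $k<n$ and no part size occurs more than $n-k$ times, blocks of order $n-k+1$ suffice. For small $k$ this is only slightly below $n$, but by Theorem 3(b) no description of $K_M$ does better.

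## 4 Tightness of the block order

Theorem 3(b) can be derived from Averkov's theorem [3] by passing to a face of $K_B$. We give a direct argument, which also applies to relaxations that do not depend on $B$. It uses two standard facts [12]. A semialgebraic family of non-empty sets has a semialgebraic selection. A semialgebraic map on a smooth semialgebraic manifold is $C^1$ on a dense open subset.

**Lemma 6** *Let $\nu\ge2$ and $1\le\kappa\le\nu$, and let $K$ have an $m$-lift. Suppose that points $y(X)\in K$ and affine functions $\ell_{u,v}$, non-negative on $K$, depend semialgebraically on $X\in\mathcal O_{\nu,\kappa}$ and on unit vectors $u\in\mathbb R^\nu$, $v\in\mathbb R^\kappa$, respectively. If*

$$\ell_{u,v}(y(X))=(u^TXv)^2$$

*for all $X,u,v$, then $m\ge\nu\kappa-\kappa(\kappa+1)/2+1$.*

*Proof* Extend $\ell_{u,v}$ to all non-zero $u,v$ by scaling, and put $f=u^TXv$. Choose semialgebraically a preimage $z(X)\in\mathcal F$ of $y(X)$, and a representation (12) of each $\ell_{u,v}$. The constant $c$ is zero, since for each $(u,v)$ some $X$ has $f=0$. Taking the columns of the square roots of $M_s(z(X))$ and $Q_s(u,v)$, we obtain a finite sum

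$$f^2=\sum_t\sigma_t^2,\qquad\sigma_t(X,u,v)=\phi_t(X)^T\psi_t(u,v),\tag{13}$$

with semialgebraic maps $\phi_t,\psi_t$ into $\mathbb R^m$. All $\phi_t$ are $C^1$ on a dense open set $\Omega_1$, and all $\psi_t$ are $C^1$ on a dense open set $\Omega_2$.

The function $f$ has a zero in $\Omega_1\times\Omega_2$. To see this, take $X\in\Omega_1$ and non-zero $u,v$ with $u^TXv=0$, and pick $(u_0,v_0)\in\Omega_2$ close to $(u,v)$. There are orthogonal matrices $G,H$ close to the identity with $Gu\parallel u_0$ and $Hv\parallel v_0$. Then $X_0=GXH^T$ lies in $\Omega_1$ and $u_0^TX_0v_0=0$.

By (13), each $\sigma_t$ vanishes wherever $f$ does. At $(X_0,u_0,v_0)$, the derivative of $f$ with respect to $u$ in the direction $X_0v_0$ is non-zero. By (13), the same holds for one of the $\sigma_t$, which we call $\sigma=\phi^T\psi$. In particular $\phi(X_0)\ne0$. By the implicit function theorem, the zero sets of $f$ and $\sigma$ are locally graphs over the same variables. One contains the other, so they agree on a product neighbourhood $\mathcal X\times\mathcal U\times\mathcal W$ of $(X_0,u_0,v_0)$.

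Shrink $\mathcal X$ and $\mathcal W$ so that, for all $X,X'\in\mathcal X$ and $v\in\mathcal W$, the hyperplane $(Xv)^\perp$ meets $\mathcal U$, $Xv\ne-X'v$ and $\phi(X)\ne0$. Suppose that $\phi(X)$ and $\phi(X')$ are proportional. Then $(Xv)^\perp$ and $(X'v)^\perp$ agree on $\mathcal U$, and hence coincide. Since $\|Xv\|=\|X'v\|$, we get $Xv=X'v$ for all $v$ in the open set $\mathcal W$, so $X=X'$.

Thus $\phi/\|\phi\|$ is a continuous injection of $\mathcal X$ into the unit sphere of $\mathbb R^m$. Invariance of domain gives $m-1\ge\dim\mathcal O_{\nu,\kappa}=\nu\kappa-\kappa(\kappa+1)/2$. □

**Lemma 7** *Let $a,b\in\mathbb R^n$ be non-increasing and let $1\le i\le j<n$. Suppose that*

$$b_i>b_{i+1}=\dots=b_{j+1},\qquad a_i=\dots=a_j>a_{j+1},\tag{14}$$

*or that (14) holds with $a$ and $b$ interchanged. Let $K\supseteq\mathcal M_b$ satisfy $\langle A,Y\rangle\le a^Tb$ for all $A\in\mathcal M_a$ and $Y\in K$. If $K$ has an $m$-lift, then $m\ge j-i+2$.*

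*Proof* Assume (14), and put $\nu=j-i+2$, $\beta=b_i-b_{i+1}$ and $\alpha=a_j-a_{j+1}$. Let $x,u\in\mathbb R^\nu$ be unit vectors. In $\mathrm{Diag}(b)$, replace the principal submatrix with indices $i,\dots,j+1$ by $b_{j+1}I+\beta xx^T$. In $\mathrm{Diag}(a)$, replace it by $a_iI-\alpha uu^T$. The resulting matrices $Y(x)\in\mathcal M_b$ and $A(u)\in\mathcal M_a$ satisfy

$$a^Tb-\langle A(u),Y(x)\rangle=\alpha\beta\,(u^Tx)^2.$$

Apply Lemma 6 with $\kappa=1$. In the interchanged case, exchange the two constructions. □

*Proof of Theorem 3(b)* We apply Lemma 7 to $K=K_B$, which satisfies its hypotheses on $K$ for every non-increasing $a$. If $b_i>b_{i+1}=\dots=b_{i+\mu}$ for some $i$, take $j=i+\mu-1$ and $a=e_1+\dots+e_j$. Otherwise $b_1=\dots=b_\mu>b_{\mu+1}$, and we use the interchanged case with $i=1$, $j=\mu$ and $a=e_1$. In both cases $m\ge\mu+1$. □

The dual of (2) has a feasible set that depends on neither $A$ nor $B$. The next theorem shows that this feature forces a large block.

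**Theorem 8** *Let $n\ge2$, and let $\mathcal V\subseteq\mathcal S_{kn}$ contain $\mathrm{vec}(X)\mathrm{vec}(X)^T$ for all $X\in\mathcal O_{n,k}$. Suppose that $\inf_{V\in\mathcal V}\langle B\otimes A,V\rangle=OPT(A,B)$ for all $A\in\mathcal S_n$ and $B\in\mathcal S_k$. If $\mathcal V$ has an $m$-lift, then $m\ge kn-k(k+1)/2+1$.*

*Proof* Since $OPT(uu^T,vv^T)\ge0$, the function $V\mapsto\langle vv^T\otimes uu^T,V\rangle$ is non-negative on $\mathcal V$. Its value at $\mathrm{vec}(X)\mathrm{vec}(X)^T$ is $(u^TXv)^2$. Apply Lemma 6. □

*Example 1* Let $\mathcal D$ be the set of positive semidefinite matrices of order $n$ with trace one. Song and Parrilo [19] proved that, for $n/m$ large, every $m$-lift of a set $K$ with

$$\mathcal D\subseteq K\subseteq\tfrac1nI+2(\mathcal D-\tfrac1nI)$$

has $\exp(\Omega(\min\{\sqrt n,n/m\}))$ blocks. Take $k=n$ and $b=e_1+c$, where $c_i=(n+1-2i)/n^2$. This spectrum is simple and satisfies (9) with $\delta=n^{-2}$. The set $K_B$ satisfies the first inclusion because $b$ majorizes $e_1$. It satisfies the second because the $c_i$ sum to zero and exceed $-1/n$. For this $B$, blocks of order $o(n/\log n)$ must therefore be superpolynomial in number.

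## 5 The least block order for spectral polytopes

Suppose now that $B$ in (1) is also minimized over a finite list. Let $\mathcal B$ be the corresponding set of non-increasing spectra in $\mathbb R^n$. Exact formulations are then lifts of

$$K=\mathrm{conv}\bigcup_{b\in\mathcal B}\mathcal M_b.$$

The set $K$ consists of the matrices whose spectrum lies in the convex hull of all coordinate permutations of $\mathcal B$. These are the bounded spectral polyhedra of [15], which we call spectral polytopes. Put $h(a)=\max_{b\in\mathcal B}a^Tb$. Sorting the normals in an inequality description of that convex hull gives a finite set $\mathcal A$ of non-increasing vectors with

$$K=\{Y:\ \langle A,Y\rangle\le h(a)\text{ for all }a\in\mathcal A,\ A\in\mathcal M_a\}.\tag{15}$$

Let $D(b)=\{i:b_i>b_{i+1}\}$. Call $(i,j)\in D(b)\times D(a)$ *close* if no other pair in $D(b)\times D(a)$ has both entries in the closed interval between $i$ and $j$. Let $m(a,b)$ be the largest value of $|i-j|+2$ over close pairs, or 1 if there are none.

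**Theorem 9** *The least $m\ge1$ for which $K$ has an $m$-lift is*

$$m^*=\max\{m(a,b):\ a\in\mathcal A,\ b\in\mathcal B,\ a^Tb=h(a)\}.$$

*Proof* A close pair with $i\le j$ satisfies (14), and one with $i>j$ gives the interchanged case. Lemma 7 therefore shows $m\ge m^*$.

For the converse, we construct for each $a\in\mathcal A$ and $b\in\mathcal B$ a set $C_{a,b}\supseteq\mathcal M_b$ that has an $m^*$-lift and satisfies the inequalities of (15) belonging to $a$. If $a^Tb<h(a)$, the compact set $\mathrm{conv}\,\mathcal M_b$ lies in the interior of the convex set defined by these inequalities. We take a polytope between the two.

Let $a^Tb=h(a)$. Put $\beta_i=b_i-b_{i+1}$ and $\alpha_j=a_j-a_{j+1}$. Introduce variables $F_i\in\mathcal S_n$ for $i\in D(b)$, and require

$$Y=b_nI+\sum_{i\in D(b)}\beta_iF_i,\qquad\mathrm{trace}(F_i)=i.\tag{16}$$

Each $A\in\mathcal M_a$ equals $a_nI+\sum_{j\in D(a)}\alpha_j\Pi_j$ with nested projections $\Pi_j$ of rank $j$. Hence (16) gives

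$$a^Tb-\langle A,Y\rangle=\sum_{(i,j)\in D(b)\times D(a)}\beta_i\alpha_js_{ij},\qquad s_{ij}=\min\{i,j\}-\langle F_i,\Pi_j\rangle.\tag{17}$$

Fix $0<t\le1$. For each pair $(i,j)$ in this sum we add one constraint.

If $i\le j$, let $i'$ be the largest element of $D(b)$ with $i'\le j$, and let $j'$ be the smallest element of $D(a)$ with $j'\ge i'$. Then $i\le i'\le j'\le j$. We require

$$F_i+tF_{i'}\in\mathcal C(i',n-j',t/2),$$

and put $Q=(I-\Pi_j)+t(I-\Pi_{j'})\in\mathcal P_{n-j'}(t/2)$.

If $i>j$, let $i'$ be the smallest element of $D(b)$ with $i'\ge j$, and let $j'$ be the largest element of $D(a)$ with $j'\le i'$. Then $j\le j'\le i'\le i$. We require

$$(I-F_i)+t(I-F_{i'})\in\mathcal C(n-i',j',t/2),$$

and put $Q=\Pi_j+t\Pi_{j'}\in\mathcal P_{j'}(t/2)$.

In both cases $(i',j')$ is close, so the blocks have order at most $|i'-j'|+2\le m^*$. Let $C_{a,b}$ be the set of feasible $Y$. It contains $\mathcal M_b$: take for $F_i$ the spectral projection of the $i$ largest eigenvalues and use Lemma 2(ii).

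Applying Lemma 2(iii) to the matrices $Q$ above gives, at every feasible point,

$$s_{ij}+t(s_{i'j}+s_{ij'})+t^2s_{i'j'}\ge0\quad\text{for all }(i,j).$$

Write this system as $(I+E_t)s\ge0$. The matrix $E_t$ depends only on $a$, $b$ and $t$, and tends to zero with $t$. The vector $w=(\beta_i\alpha_j)$ is positive, so $w^T(I+E_t)^{-1}$ is positive for small $t$. For such $t$ we get $w^Ts\ge0$, which by (17) is the required inequality.

Finally, $C_b=\bigcap_{a\in\mathcal A}C_{a,b}$ has an $m^*$-lift, and $\mathcal M_b\subseteq C_b\subseteq K$. Hence $K=\mathrm{conv}\bigcup_bC_b$. To lift this hull, write $Y=\sum_bY_b$ and homogenize the constraints for $Y_b\in C_b$ with weights $\omega_b\ge0$ of sum one. If $\omega_b=0$, then $Y_b$ is a recession direction of the non-empty bounded set $C_b$, so $Y_b=0$. The resulting system is thus an $m^*$-lift of $K$. □

## 6 Conclusions

For fixed $B$ with $B\oplus0_{n-k}$ not a multiple of the identity, the block of order $kn$ in Povh's representation can be replaced by blocks of order $\mu+1$, and by no smaller ones. The least order depends only on the eigenvalue multiplicities. The gaps between the eigenvalues enter only our bound on the number of blocks. In the square case with simple spectrum, second-order cones suffice.

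We do not claim that these programs are faster to solve than those with blocks of order $n$. For the matrix in Example 1, the least number of second-order cones lies between $\exp(\Omega(\sqrt n))$ and $\exp(O(n\log n))$. We leave its exact growth open.
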